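# Adversarial QoS Prediction for FIFO Service Compositions: Polylogarithmic Quantile Regret with Randomly Timed Requests and Held Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A provider who predicts a quantile of a response time wants a small pinball loss and no more violations than agreed. On arbitrary sequences of $T$ response times the best possible regret is of order $\sqrt T$. We show that this barrier disappears for services that finish requests in order of arrival (FIFO), a property inherited by sequential, parallel and loop compositions. We assume a timeout of $H$ time steps, one request at a uniformly random moment of each step, and inputs that are held fixed for at least $H+2$ steps. Response times and inputs are otherwise chosen by an adaptive adversary.

There are three results. First, a kernel-based estimator with a new offset rule attains the log-determinant regret familiar from least squares, which is polylogarithmic for the RBF kernel, and never exceeds its violation quota. Second, if the response time can drop by at most $\omega(h)$ in time $h$, with $\omega$ concave, the optimal regret against constants is $\sqrt T\,\omega(1/\sqrt T)$ up to logarithmic terms and factors. Third, for constants on FIFO services, we find the optimal trade-off between regret and the accuracy of the violation count. The rate $\sqrt T$ returns if requests are sent at fixed times, if inputs are held for fewer than $H$ steps, or if the prediction is frozen while the input is held.

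*Keywords:* QoS, SLA, Service Composition, FIFO, Kernels, Online Learning, Quantile Estimation, Online Conformal Prediction.

## 1. Introduction

The provider of a composite service has to decide in advance whether a request will meet the customer's deadline. Geebelen et al. [6] accept a request when a predicted $\tau$-quantile of the response time lies below the deadline. Rejecting a request that would have been on time is a type I error, and accepting one that is late is a type II error. With $\alpha=1-\tau$, their problem is

$$\min\ \alpha\Pr(\text{type I})+\tau\Pr(\text{type II})\tag{1a}$$

$$\text{such that }\Pr(\text{type II}\mid\text{accepted})\le\alpha.\tag{1b}$$

They reduce (1a) to the pinball loss and fit a kernel estimator in batch. They then adapt its offset online, so that the violation frequency tends to $\alpha$ on every bounded sequence. They do not bound the loss of the combined estimator. Online learning offers a regret of order $\sqrt T$, which is optimal for arbitrary sequences. Faster rates are known under probabilistic assumptions, but these are hard to defend for dependent services that suffer failures and overload.

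Response times, however, have a structure of their own. If requests do not overtake each other, the response time may jump upwards but can fall by at most one second per second. We show that this physical constraint can replace the probabilistic assumptions.

Suppose response times are bounded by $H$, each request is sent at a uniformly random moment of its time step, and inputs are held for at least $H+2$ steps. Then our estimator (Theorems 4 and 5) has the following properties.

- On FIFO services its regret against a kernel predictor is bounded by a squared norm, a log-determinant and logarithmic terms. For the RBF kernel in dimension $p$ this is $O((\log T)^{p+1})$. No density, stationarity or correct specification is assumed.
- On all services it makes at most $\alpha t$ violations in the first $t$ steps, for every $t$, and at least $\alpha t-o(\sqrt t)$.
- On FIFO services, with the RBF kernel and the uniformly distributed deadlines of [6], it meets (1b) in expectation up to a polylogarithmic number of errors.
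- For a finite class of predictors, a restarted version adapts to the amount of overtaking without knowing it.

Section 2 discusses earlier work and Section 3 explains the idea. Section 4 defines the model. Section 5 constructs and analyses the estimator, Section 6 proves lower bounds, and Section 7 concludes.

## 2. Applicability & Related Work

Firstly, the violation count has to be controlled. The offset rule of [6] is now known as quantile tracking [1], a close relative of adaptive conformal inference [7]. Liu [13] enforces a hard quota with barrier controllers. For i.i.d. scores he bounds their cost using a logarithm and a sum of inverse squared corridor widths. Gui, Barber and Ma [9] determine the cost of such corridors on i.i.d. data by comparison with an oracle. Our barrier and the block argument in Theorem 7 use ideas found in these papers. Our upper bounds on the loss, however, hold for adversarial response times and for kernel predictors.

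Secondly, the loss has to be small. Gradient methods give regret $O(\sqrt T)$, also with kernels [3, 12]. Fast rates for the pinball loss have been obtained from conditions on the distribution near the quantile, in batch [18] and online [5, 16]. Adversarial logarithmic regret is known for curved losses, through exponential weights [3] and the online Newton step [10], with its projected and kernel forms [14, 2]. We use these updates as components. Their guarantees do not apply directly, because the pinball loss is piecewise linear.

Thirdly, recent observations are informative. Predicting delays from recent delays is standard in queueing [11]. Optimistic online methods [4, 15] use the last gradient as a hint and have regret of the order of the square root of the gradient variation. That variation is linear in $T$ on a FIFO path that keeps crossing its quantile. The new observation here is that each failure of the hint produces curvature that pays for it. We know of no earlier result that derives logarithmic pinball regret from a constraint on the speed of an adversarial signal.

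## 3. Motivation

### 3.1. Running Example

Consider two look-up services in parallel, followed by a payment service. Each handles requests in order of arrival, and the workflow is aborted after 30 seconds. A monitor sends one request per second and refreshes its input vector, say a set of load statistics, every two minutes. The services may share a server, stall, or be attacked, so we make no statistical assumption on them. The monitor is free to choose the moment within each second at which it sends its request.

### 3.2. Persistent vs. Crossing Response Times

The usual $\sqrt T$ lower bound lets the outcome switch at random between two levels. The loss is linear between them, and the next level cannot be predicted.

A FIFO service cannot offer both features. If its response time comes down from the upper level, it passes through all intermediate levels, and a randomly timed request sees a curved expected loss. If it does not come down, an early violation announces a late one, and a small change of the offset makes a profit. Either effect can pay for one Newton step.

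## 4. QoS Considerations

### 4.1. QoS for Elementary Services

Fix $\tau\in(0,1)$. Step $t$ is the time interval $[t-1,t)$. A request sent at time $s$ has response time $d(s)\in(0,H]$, where the *path* $d$ is right-continuous. Each step proceeds as follows.

1. The estimator announces $q_t$, using the requests completed so far.
2. The environment fixes $d$ on $[t-1,t)$. It knows the whole past and $q_t$.
3. A time $s_t$ is drawn uniformly from the step, independently of everything earlier. The response time $y_t=d(s_t)$ becomes known at time $s_t+y_t$.

Thus the expected loss of $q_t$ is its average loss over all moments of the step. Every $y_t$ is observed, whether or not a customer is accepted.

Steps are grouped into *epochs* of $n$ steps. At the start of epoch $j$ the environment reveals an input $x_j$, which applies to the whole epoch. We write $T=nJ$. In Section 5 we assume

$$n\ge H+2w\quad\text{for an integer }w\ge1.\tag{2}$$

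For $L\ge1$, let $\varepsilon_j(L)\ge 0$ be the smallest number such that

$$d(s)-d(s')\le L(s'-s)+\varepsilon_j(L)\quad\text{for all }s\le s'\text{ in epoch }j.\tag{3}$$

Always $\varepsilon_j(L)\le H$. The path is *FIFO* if the completion time $s+d(s)$ is nondecreasing, and then $\varepsilon_j(L)=0$. In general, $\varepsilon_j(1)$ is the largest amount by which one request of the epoch can overtake another.

### 4.2. QoS for Composite Services

We use the constructs of [6]. Each service is invoked when its predecessors finish, and an exclusive choice is resolved by its slowest branch.

**Theorem 1.** *A workflow built from FIFO services by sequences, parallel executions, fixed loops, worst-case choices and an overall timeout is FIFO, whatever the dependence between the services.*

**Proof 1.** The completion time of a sequence or loop is a composition of completion times. That of a parallel execution or worst-case choice is a maximum. A timeout takes the minimum with $s+H$. These operations preserve nondecreasing right-continuous functions. ∎

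## 5. QoS Prediction

The estimator has three parts: an offset rule inside each epoch (Section 5.2), an estimator of the center of the predictions (Section 5.3) and a barrier for the violation count (Section 5.4). Section 5.5 combines them.

### 5.1. Performance Indicators

The pinball loss is $\ell(z)=z(\mathbf 1\{z>0\}-\alpha)$. The first indicator of [6] is its cumulative value. We compare it with that of a predictor $f$, which maps inputs to $[0,H]$:

$$R_T(f)=\sum_{t=1}^T\big[\ell(y_t-q_t)-\ell(y_t-f(x_{\lceil t/n\rceil}))\big].$$

Let $N_t$ be the number of violations $y_i>q_i$ with $i\le t$. The second indicator is $PI_2=\Pr(\mathrm{Bin}(T,\alpha)\ge N_T)$, evaluated at the observed $N_T$. By the central limit theorem it tends to $1/2$ if $N_T-\alpha T=o(\sqrt T)$.

Suppose each request has an independent deadline, uniform on $[0,H]$, and $q_t\in[0,H]$. Its expected cost (1a) is then $\ell(y_t-q_t)/H$, as in [6, Theorem 2]. Moreover $(y-q)^+-\alpha(H-q)=\ell(y-q)-\ell(y-H)$, so

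$$E[\#\text{type II errors}]-\alpha E[\#\text{accepted requests}]=E[R_T(H)]/H.\tag{4}$$

Hence the regret against the constant $H$ measures the excess in (1b).

### 5.2. Online Adaptation of the Offset within an Epoch

In the construction and in Proofs 2–5 we divide times, response times, predictions and $\varepsilon_j$ by $n$. An epoch then has length 1, $y_t\in(0,1]$, and (3) keeps its form. Put

$$\rho=\frac wn,\qquad \Lambda=\frac{1024L}{\rho},\qquad \kappa=\frac{32}{\Lambda}=\frac{\rho}{32L}.$$

Note that $\rho<1/2$ and $\Lambda>2048$. Predictions are clipped to the range $[0,H/n]$ before they are announced. Clipping changes no violation and increases no loss, so we analyse the unclipped values.

At the start of an epoch we choose a center $m$ and a step size $\eta\ge0$. Let $P$ and $P'$ be the fractions of violations in the first and the last $w$ steps of the epoch. We predict

$$q_t=\begin{cases}m-\tau\eta&\text{in the first }w\text{ steps},\\ m+P\eta&\text{in the last }w\text{ steps},\\ m&\text{otherwise.}\end{cases}\tag{5}$$

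By (2), $P$ is known when it is needed. With sums taken over the epoch, define

$$e_t=\mathbf 1\{y_t>q_t\}-\alpha,\qquad V=\frac1n\sum_t e_t\in[-\alpha,\tau],\qquad \chi=P(1-P'),$$

and the surrogate loss

$$\tilde\ell(u)=(m-u)V+\frac\kappa2\chi(u-m)^2.$$

**Theorem 2.** *Let $m$, $\eta$ and $u\in[0,1]$ be determined at the start of the epoch, with $|u-m|\le4$, and let $\varepsilon=\varepsilon_j(L)$. Then*

$$\frac1n\sum_t[\ell(y_t-q_t)-\ell(y_t-u)]\le-\tilde\ell(u)-\rho\eta(\alpha\tau-\chi)+\kappa\chi\eta^2+16\kappa\varepsilon^2+Z.\tag{6}$$

*Here $Z$ is determined by the path and the sending times up to the end of the epoch, and $E[e^{Z/3}]\le1$ conditionally on everything determined at its start.*

**Proof 2.** Let $b_t=(u-y_t)^+$ if $y_t>q_t$, and $b_t=(y_t-u)^+$ otherwise. In both cases

$$\ell(y_t-q_t)-\ell(y_t-u)=(u-q_t)e_t-b_t .$$

Rule (5) gives

$$\frac1n\sum_t(q_t-m)e_t=\rho\eta\big[-\tau(P-\alpha)+P(P'-\alpha)\big]=\rho\eta(\alpha\tau-\chi).$$

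With $B=\frac1n\sum_t b_t\in[0,1]$, the left side of (6) therefore equals

$$(u-m)V-\rho\eta(\alpha\tau-\chi)-B.$$

Put $r=(|u-m|-\eta)^+\le4$, $X=\kappa\chi r^2\,\mathbf 1\{r\ge4\varepsilon\}\in[0,1]$ and $Z=X-B$. Since $r^2\ge(u-m)^2/2-\eta^2$, we have

$$X\ge\frac\kappa2\chi(u-m)^2-\kappa\chi\eta^2-16\kappa\varepsilon^2,$$

and (6) follows.

It remains to bound $Z$. We first show that $EX\le EB/2$, where expectations are conditional on the start of the epoch. We may assume $r>0$. Define the band

$$(z_1,z_2]=\begin{cases}(m+\eta,\ m+\eta+r/2]&\text{if }u>m,\\ (m-\eta-r/2,\ m-\eta]&\text{if }u<m,\end{cases}$$

and let $I$ be the time the path spends in it during the epoch. All predictions lie in $[m-\eta,m+\eta]$, so every request with $y_t$ in the band has $b_t\ge r/2$. The path on a step is fixed before $s_t$ is drawn. Hence

$$EB\ge\frac r2\,EI.\tag{7}$$

Suppose $r\ge4\varepsilon$ and $\chi>0$. There are two cases.

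*The path crosses the band downwards.* This means $d(s')>z_2$ and $d(s'')\le z_1$ for some $s'<s''$ in the epoch. Let $\sigma=\sup\{s\in[s',s'']:d(s)>z_2\}$. By (3), $d(s)\ge z_2-\varepsilon-L(s-\sigma)$ on $[\sigma,s'']$. Taking $s=s''$ gives $s''-\sigma\ge(r/2-\varepsilon)/L$. On the open interval of length $(r/2-\varepsilon)/L$ that starts at $\sigma$, the path is above $z_1$ and at most $z_2$. Thus $I\ge r/(4L)$, and $rI/2\ge r^2/(8L)$.

*The path does not cross the band downwards.* Let $u>m$. Since $P'<1$, some request in the last $w$ steps has $y_t\le z_1$. So all requests in the first $w$ steps have $y_t\le z_2$, and the $Pw$ violations among them have $b_t\ge r/2$.

Now let $u<m$. Since $P>0$, some request in the first $w$ steps has $y_t>z_2$. So all requests in the last $w$ steps have $y_t>z_1$, and the $(1-P')w$ non-violations among them have $b_t\ge r/2$. Either way, $B\ge\rho\chi r/2\ge\rho\chi r^2/8$.

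Both cases give $4X\le B+rI/2$. This also holds when $r<4\varepsilon$ or $\chi=0$, because then $X=0$. By (7), $4EX\le2EB$. Finally, $e^x\le1+x+x^2$ for $|x|\le1$, and $Z^2\le X+B$. Therefore

$$Ee^{Z/3}\le1+(4EX-2EB)/9\le1.\qquad∎$$

### 5.3. Kernel-Based Estimation of the Center

The outcomes of epoch $j$ are known at the start of epoch $j+2$. We therefore run one copy of the estimator on the odd epochs and another on the even epochs. Given $x_j$, a copy returns $\mu\in[0,1]$ and $v\in[0,1/\Lambda]$. The center is $m=\mu+g$, where the correction $g$ is chosen in Section 5.4 and satisfies $|g|\le3$. There are two versions.

*Kernel version.* Let $k(x,x')=\langle\varphi(x),\varphi(x')\rangle$ with $0<k(x,x)\le1$, and let $\lambda\ge1$. Start from $\theta=0$ and $A=\Lambda\lambda\,\mathrm{Id}$. For $\varphi=\varphi(x_j)$, project $\theta$ in the norm $\|\cdot\|_A$ onto $\{\vartheta:0\le\langle\vartheta,\varphi\rangle\le1\}$. Return $\mu=\langle\theta,\varphi\rangle$ and $v=\langle\varphi,A^{-1}\varphi\rangle$. When the outcomes are known, update

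$$\theta'=\theta+\frac{V+\kappa\chi g}{1+\kappa\chi v}A^{-1}\varphi,\qquad A'=A+\kappa\chi\,\varphi\varphi^T.$$

Only kernel evaluations are needed. For a predictor $f$ in the RKHS, in its original units, put

$$C(f)=\lambda\|f\|^2/n^2+\log\det(\mathrm{Id}+\Omega/\lambda),$$

where $\Omega$ is the kernel matrix of $x_1,\dots,x_J$.

*Mixture version.* Let $\pi$ be a prior on a countable class of predictors. Give $f$ a weight proportional to $\pi(f)\exp(-\sum_i\tilde\ell_i(f(x_i)/n)/\Lambda)$, where the sum runs over the earlier epochs of the copy. Return the mean $\mu$ of $f(x_j)/n$ under these weights, and $v=2\,\mathrm{Var}/\Lambda$, where Var is its variance. Put $C(f)=2\log(1/\pi(f))$.

**Theorem 3.** *In both versions, with $u_j=f(x_j)/n$, the quantities*

$$W_j=g_jV_j-v_jV_j^2+\frac\kappa4\chi_jg_j^2+2\chi_jv_j-\tilde\ell_j(u_j)$$

*sum to at most $\Lambda C(f)/2$ over the epochs $j\le J$ of one copy.*

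**Proof 3.** *Kernel version.* Let $\theta^*$ represent $f/n$. The projection does not increase $\|\theta^*-\theta\|_A$. The function $\vartheta\mapsto\frac12\|\vartheta-\theta\|_A^2+\tilde\ell(\langle\vartheta,\varphi\rangle)$ is quadratic, with Hessian $A'$ and minimizer $\theta'$. If $M$ denotes its minimum, then

$$M-\tilde\ell(u)=\tfrac12\|\theta^*-\theta\|_A^2-\tfrac12\|\theta^*-\theta'\|_{A'}^2 .$$

Writing $\zeta=\langle\vartheta-\theta,\varphi\rangle$, we have

$$M=\min_\zeta\Big[gV+\Big(\frac{\zeta^2}{4v}-\zeta V\Big)+\Big(\frac{\zeta^2}{4v}+\frac{\kappa\chi}2(\zeta-g)^2\Big)\Big]\ge gV-vV^2+\frac\kappa4\chi g^2,$$

because $1/(4v)\ge\kappa\chi/2$. Telescoping gives $\sum_j(W_j-2\chi_jv_j)\le\Lambda\lambda\|\theta^*\|^2/2$.

Each update multiplies the determinant of $A/(\Lambda\lambda)$ by $1+\kappa\chi v$, and $\kappa\chi v\le1$. Hence

$$\sum_j2\chi_jv_j\le\frac4\kappa\sum_j\log(1+\kappa\chi_jv_j)\le\frac\Lambda8\log\det(\mathrm{Id}+\Omega/\lambda).$$

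*Mixture version.* Let $E_j$ average over $u=f(x_j)/n$ under the current weights, and put $M_j=-\Lambda\log E_je^{-\tilde\ell_j(u)/\Lambda}$. The normalizing constants telescope, so

$$\sum_jM_j\le\sum_j\tilde\ell_j(u_j)+\Lambda\log(1/\pi(f)).$$

We apply Cauchy–Schwarz, then $e^x\le1+x+x^2$ on $[-1,1]$ and $e^{-x}\le1-x/2$ on $[0,1]$:

$$M_j\ge gV-\frac\Lambda2\log E_je^{2(u-\mu)V/\Lambda}-\frac\Lambda2\log E_je^{-\kappa\chi(u-m)^2/\Lambda}\ge gV-vV^2+\frac\kappa4\chi(g^2+\mathrm{Var}).$$

Since $\kappa\,\mathrm{Var}/4=4v$, we get $W_j\le M_j-\tilde\ell_j(u_j)$. ∎

### 5.4. Control of the Number of Violations

Choose a nondecreasing sequence with $4\Lambda\le D_j\le4\Lambda+j$. Let the *balance* $S$ be the sum of $V_i$ over the earlier epochs of the current copy, and put

$$a=\frac\Lambda2-S,\qquad a'=D_j+S,\qquad G=\frac\Lambda a-\frac\Lambda{a'},\qquad\beta=\frac\Lambda{a^2}+\frac\Lambda{a'^2}.\tag{8}$$

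Here $G$ is the derivative of the barrier $\Psi_j(S)=-\Lambda\log(aa')$. The complete estimator is Algorithm 1.

**Algorithm 1** Given $\tau,n,w,L$ and $(D_j)$, keep one center estimator and one balance, initially $0$, for each parity.

> **for** $j=1,2,\dots$ **do**
>
> 1. Select the copy with the parity of $j$. If $j>2$, update it with the outcomes of epoch $j-2$.
> 2. Obtain $\mu$ and $v$ for $x_j$, and compute $G$ and $\beta$ by (8).
> 3. Set $\gamma\leftarrow v+\beta$, $\ g\leftarrow G+(\tau-\alpha)\gamma$, $\ m\leftarrow\mu+g$, $\ \eta\leftarrow\gamma/\rho$.
> 4. Predict by (5).
>
> **end for**

The algorithm uses only one bit of each outcome, namely whether it was a violation.

**Theorem 4.** *On every path and for all sending times, Algorithm 1 has $a,a'\ge\Lambda/2$, $|g|\le3$ and $\gamma\le\eta\le0.01$. For every step $t$ of epoch $j$,*

$$-2nD_j\le N_t-\alpha t\le0.\tag{9}$$

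**Proof 4.** We show by induction that each balance stays in $[\Lambda/2-D_j,0]$, also when its terms $e_t/n$ are added one at a time. If this holds at the start of an epoch, then $a,a'\ge\Lambda/2$. Hence $|G|\le2$, $\gamma\le9/\Lambda$ and $\gamma\le\eta\le9/1024$. All predictions of the epoch are then within $0.02$ of $\mu+G$.

If $S>-1$, then $a<\Lambda/2+1$ and $a'>4\Lambda-1$, so $G>3/2$. All predictions exceed 1, and the balance decreases throughout the epoch. If $S<\Lambda/2-D_j+1$, then likewise $G<-3/2$. All predictions are negative, and the balance increases.

The balance moves by less than 1 in an epoch and the interval has length more than 2, so it cannot leave the interval. The interval does not shrink as $j$ grows. Adding the two balances gives (9). ∎

### 5.5. The Combined Estimator

The following results are stated in the original units.

**Theorem 5.** *Assume (2), and let $L\ge1$ and $\delta\in(0,1)$. Fix a predictor $f$ with values in $[0,H]$, in the RKHS or in the countable class. Against every environment, with probability at least $1-\delta$, Algorithm 1 satisfies for all $T=nJ$*

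$$R_T(f)\le\frac{1024Ln^3}{w}\Big[C(f)+4\log(1+J)+18\sum_{j\le J}D_j^{-2}\Big]+\frac1{4L}\sum_{j\le J}\varepsilon_j(L)^2+3n^2\log\frac1\delta.\tag{10}$$

*The bound also holds in expectation without its last term. On FIFO paths one may take $L=1$, and all $\varepsilon_j(L)$ vanish.*

**Proof 5.** We need two facts about the barrier. From $-\log(1-x)\le x+x^2$ for $|x|\le1/2$,

$$\Delta\Psi:=\Psi_j(S+V)-\Psi_j(S)\le GV+\beta V^2 .$$

Next, put $z=(a+a')^2/(aa')$. Then

$$(a+a')^2\Big(\frac\beta\Lambda-\frac{2G^2}{\Lambda^2}\Big)=(z^2-2z)-2(z^2-4z)\le9 .$$

Since $a+a'\ge D_j$, this gives

$$\beta\le2G^2/\Lambda+9\Lambda/D_j^2.\tag{11}$$

Let $\bar R_j$ be the left side of (6) with $u=u_j$, so that $R_T(f)=n^2\sum_j\bar R_j$. Theorem 2 applies because $|g|\le3$. We substitute $\rho\eta=\gamma$ and the definition of $W_j$:

$$\bar R_j+\Delta\Psi\le W_j+\big[(G-g)V+\gamma V^2-\gamma\alpha\tau\big]+\chi\Big[\gamma+\kappa\eta^2-\frac\kappa4g^2-2v\Big]+16\kappa\varepsilon_j^2+Z_j .$$

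The first bracket equals $\gamma(V-\tau)(V+\alpha)$, which is at most $0$.

For the second bracket, note that $g^2\ge G^2/2-\gamma^2$, and that $\kappa\eta^2+\kappa\gamma^2/4\le\gamma$ by Theorem 4. By (11), the bracket is therefore at most

$$2\gamma-2v-\kappa G^2/8=2\beta-4G^2/\Lambda\le18\Lambda/D_j^2.$$

Thus

$$\bar R_j\le W_j-\Delta\Psi+18\Lambda D_j^{-2}+16\kappa\varepsilon_j^2+Z_j.\tag{12}$$

We sum (12) over the epochs. By Theorem 3 the terms $W_j$ of the two copies contribute at most $\Lambda C(f)$.

Since $\Psi_{j+2}\le\Psi_j$, the terms $-\Delta\Psi$ of one copy sum to at most $\Lambda$ times the logarithm of the ratio of the final to the initial value of $aa'$. Initially $a=\Lambda/2$ and $a'\ge4\Lambda$. At the end $a\le\Lambda/2+J$ and $a'\le4\Lambda+J$. Each copy thus contributes at most $2\Lambda\log(1+J)$.

By Theorem 2, $\exp(\sum_{j\le J}Z_j/3)$ is a nonnegative supermartingale that starts at 1. Ville's inequality gives $\sum_{j\le J}Z_j\le3\log(1/\delta)$ for all $J$, with probability at least $1-\delta$. Jensen's inequality gives $E\sum_jZ_j\le0$. Multiplying by $n^2$ and using $16\kappa\le1/(4L)$ proves the theorem. ∎

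For the RBF kernel we use two published estimates on $[0,1]^p$. The log-determinant of any $J$ inputs is $O((\log J)^{p+1})$ [17, Theorem 5]. The logarithm of the sup-norm covering number of an RKHS ball at scale $1/T$ is $O((\log T)^{p+1})$ [19]. Adding constants to the RKHS adds one logarithm to each.

**Corollary 1.** *Assume (2), a FIFO path and inputs in $[0,1]^p$, $p\ge1$. Let $k=(1+k_{\mathrm{RBF}})/2$, and let $\mathcal F$ consist of the functions in a fixed RKHS ball that have values in $[0,H]$. Run Algorithm 1 with $L=\lambda=1$ and $D_j=4\Lambda+\sqrt{j/\log(j+2)}$. Then:*

1. *For each $T=nJ$, with probability at least $1-\delta$, $\ \sup_{f\in\mathcal F}R_T(f)=O((\log T)^{p+1}+\log(1/\delta))$.*
2. *Always, $N_t\le\alpha t$ for all $t$, and $PI_2\to1/2$.*
3. *With uniform deadlines, $E[\#\text{type II errors}]\le\alpha E[\#\text{accepted requests}]+O((\log T)^{p+1})$.*

*The constants depend on $n,H,p$, the kernel and the ball, but not on $\tau$.*

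**Proof.** Here $\sum_{j\le J}D_j^{-2}=O(\log^2T)$. For the first claim apply (10) and a union bound to a $1/T$-net of $\mathcal F$. Replacing $f$ by its neighbor in the net changes $R_T$ by at most 1. The second claim follows from (9), and the third from (4) and Theorem 5. ∎

The parameter $L$ need not be known. Let $\omega:(0,\infty)\to[0,H]$ be concave and nondecreasing. We say that a path has *downward modulus* $\omega$ if $d(s)-d(s+h)\le\omega(h)$ for all $s$ and all $h>0$.

**Corollary 2.** *Assume (2). Fix $T=nJ$, $\delta\in(0,1)$ and a finite class $\mathcal F$ of predictors, and put $\Gamma=\log(|\mathcal F|T/\delta)$. There is an estimator that always has $N_t\le\alpha t$ and that satisfies, against every environment, with probability at least $1-\delta$,*

$$\max_{f\in\mathcal F}R_T(f)\le C_n\inf_{L\ge1}\Big[L\Gamma+\frac1L\sum_{j\le J}\varepsilon_j(L)^2\Big],$$

*where $C_n$ depends only on $n$. The right side is $O(\Gamma)$ on FIFO paths. It is $O(\Gamma+\sqrt{T\Gamma}\,\omega(\sqrt{\Gamma/T}))$ on paths with downward modulus $\omega$.*

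**Proof.** Write $Q(L)=\sum_{j\le J}\varepsilon_j(L)^2$, which is nonincreasing in $L$. Make successive fresh runs of the mixture version with $L=1,2,4,\dots$, a uniform prior and $D_j=4\Lambda+j$. Each run respects its own quota, so $N_t\le\alpha t$.

Apply Theorem 5 conditionally on the start of each run, with a union bound over $\mathcal F$ and at most $J$ runs. With probability at least $1-\delta$, the regret of every run against $\mathcal F$ is at most $C_1L\Gamma+Q(L)/L$ after each of its epochs. Here $C_1\ge1$ depends only on $n$.

At an epoch boundary, the regret of the current run without its last epoch can be computed. Stop the run when this value exceeds $2C_1L\Gamma$. Each run then contributes at most $2C_1L\Gamma+2nH$.

On the event above, a run with $Q(L)\le L^2\Gamma$ is never stopped. For any $L_0\ge1$, this condition holds for all $L\ge L_1:=\max\{L_0,\sqrt{Q(L_0)/\Gamma}\}$. Summing a geometric series gives a total regret of $O(L_1\Gamma)$, and $L_1\Gamma\le L_0\Gamma+Q(L_0)/L_0$.

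For the last claim put $h_0=\sqrt{\Gamma/T}$. Concavity and monotonicity give $\omega(h)\le\omega(h_0)(1+h/h_0)$. So $L=1+\omega(h_0)/h_0$ has $\varepsilon_j(L)\le\omega(h_0)$, and we substitute these values. ∎

For constant predictors, a $1/T$-net and $\delta=1/T$ give expected regret $O\big((1+\sqrt T\,\omega(1/\sqrt T))\log T\big)$.

The upper bounds use only the range of $d$, the feedback delay and (3). After rescaling, they apply to any bounded signal that is sampled in the same way and observed within $H$ steps, such as a conformal score.

## 6. Theoretical Evaluation

In this section the estimator may be randomized. It may also choose $q_t$ at time $s_t$, knowing the sending times so far and the response times of all completed requests. All paths and inputs are fixed in advance. Positive constants $c,C,c_0,c_1$ depend only on $\tau,H,n$. For a centered variable $Y$ we use Hölder's inequality in the form

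$$2EY^+=E|Y|\ge(EY^2)^{3/2}(EY^4)^{-1/2}.\tag{13}$$

### 6.1. Necessity of the Assumptions

**Theorem 6.** *Let $T$ be a multiple of $2n$.*

*(a) For every $\omega$ as above and every estimator, there are a path with downward modulus $\omega$ and a constant $f$ such that $ER_T(f)\ge c\sqrt T\,\omega(1/\sqrt T)$.*

*(b) In each of the following situations there are two predictors such that every estimator has $ER_T(f)\ge c\sqrt T$ for one of them, on some FIFO path and input sequence:*

- *(i) requests are sent at the fixed times $s_t=t-1$;*
- *(ii) $n<H$;*
- *(iii) the estimator must fix one prediction for the whole epoch when the epoch starts.*

**Proof 6.** Let $\xi_1,\xi_2,\dots$ be independent Bernoulli variables with mean $\alpha$. By (13), $E(\sum_{i\le M}(\xi_i-\alpha))^+\ge c_0\sqrt M$ for all $M$, with $c_0\le1$.

We use inputs in $\{0,1\}$, random paths with values in $[y_0,y_0+\Delta]$, and the predictors $f_0=y_0$ and $f_1(x)=y_0+\Delta x$. On a request with input 1, the loss of $f_0$ minus that of $f_1$ is $y_t-y_0-\alpha\Delta$. Let $Y$ be the expected total of these differences given the path. Then

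$$\max_{i\in\{0,1\}}E[R_T(f_i)\mid d]=E[R_T(f_0)\mid d]+Y^+.$$

It therefore suffices to show $ER_T(f_0)\ge0$ and to bound $EY^+$ from below.

(a) Let all inputs be 1, and take $y_0=H/2$, $h=c_0/\sqrt T$ and $\Delta=\omega(h)/2$. On step $t$ the path equals $y_0+\Delta\xi_t$ until time $t-h$, and then descends linearly towards $y_0$, which it reaches at time $t$. Its drop over a time $h'$ is at most $\Delta\min\{1,h'/h\}\le\omega(h')$.

Given the estimator's information, $y_t\ge y_0$ and $\Pr(y_t>y_0)\le\alpha$. So $y_0$ is a $\tau$-quantile and minimizes the expected loss, whence $ER_T(f_0)\ge0$. Further, $Y\ge\Delta(\sum_t(\xi_t-\alpha)-hT/2)$. Hence $EY^+\ge c_0\Delta\sqrt T/2$, and $\Delta\ge c_0\,\omega(1/\sqrt T)/2$ by concavity.

(b) For (i) use the same path with $h=\Delta=\min\{1,H/2\}$. It is FIFO, and now $Y=\Delta\sum_t(\xi_t-\alpha)$.

For (ii) and (iii), let epoch $2i-1$ have input 1 and the constant path $y_0+\Delta\xi_i$. In epoch $2i$ the input is 0, and the path descends at unit speed to $y_0$ and stays there. For $\Delta\le n$ this path is FIFO and $Y=n\Delta\sum_i(\xi_i-\alpha)$. It remains to check $ER_T(f_0)\ge0$.

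In (ii) take $\Delta=\min\{n,(H-n)/2\}$ and $y_0=H-\Delta$. Then $y_0\ge n+\Delta$, so no request of a pair of epochs completes before its descent is over. Thus $y_0$ is a conditional $\tau$-quantile for every request.

In (iii) take $y_0=H/2$ and $\Delta=\min\{\alpha n,H/2\}$. In an odd epoch the prediction is fixed before $\xi_i$ is known. In an even epoch the path exceeds $y_0$ for at most a fraction $\alpha$ of the time. In both, $y_0$ is an optimal constant prediction. ∎

### 6.2. Regret vs. Accuracy of the Violation Count

**Theorem 7.** *Let $1\le K_1\le K_2\le\dots\le\infty$. Suppose an estimator satisfies $|N_t-\alpha t|\le K_t$ for all $t$, almost surely, on every FIFO path. Then for each $T\ge2$ there are a FIFO path and a constant $f$ with*

$$ER_T(f)\ge c\Big(\log T+\sum_{t\le T}K_t^{-2}\Big).$$

**Proof 7.** Draw $u$ from a smooth density on $[5H/8,7H/8]$ that vanishes at the endpoints and has finite Fisher information. Let outages occur according to a Poisson process of rate $\nu=\log(1/\tau)/(H-u)$. Put

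$$d(s)=\max\{H/2,\ H-(\text{time since the last outage})\}.$$

This path is FIFO. The distribution function $F_u$ of $d(s)$ is $0$ below $H/2$ and equals $e^{-\nu(H-z)}$ at $z\in[H/2,H]$. In particular $F_u(u)=\tau$. Uniformly in $u$ and $q\in[0,H]$,

$$\int_u^q(F_u(z)-\tau)\,dz\ge c(q-u)^2,\qquad|F_u(q)-\tau|\le C|q-u|.\tag{14}$$

By clipping, we may assume $q_t\in[0,H]$.

All response times are at least $H/2$, so $q_t$ depends on the outages only through those in $(-H/2,s_t-H/2]$. On the other hand, $y_t$ depends only on those in $(s_t-H/2,s_t]$. Given $u$ and the sending times, $q_t$ and $y_t$ are therefore independent. The expected excess loss of $q_t$ over $u$ is then the integral in (14), so

$$ER_T(u)\ge c\,\Sigma,\qquad\text{where }\Sigma=\sum_{t\le T}E(q_t-u)^2 .$$

The outages that determine $q_t$ carry Fisher information at most $Ct$ about $u$. The van Trees inequality [8] bounds the mean squared error from below by the reciprocal of the sum of the expected Fisher information and that of the prior. Hence $E(q_t-u)^2\ge c/t$, and

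$$\Sigma\ge c(1+\log T).\tag{15}$$

Now let $e_t^*=\mathbf 1\{y_t>u\}-\alpha$. Given $u$ and the sending times, these variables are centered and $\lceil H+1\rceil$-dependent. They are nonnegatively correlated, because $\{y_t\le u\}$ is the event that an interval contains no outage. A sum of $M$ consecutive ones thus has second moment at least $\alpha\tau M$ and fourth moment at most $CM^2$. By (13), its expected absolute value is at least $c_1\sqrt M$.

Let $1\le i\le\log_2T$ with $K=K_{2^i}$ finite, and take a block of $M=\lceil(3K/c_1)^2\rceil$ consecutive steps inside $(2^{i-1},2^i]$. On this block $|\sum e_t|\le2K$, whereas $E|\sum e_t^*|\ge3K$. By (14),

$$K\le\sum E|e_t-e_t^*|=\sum E|F_u(q_t)-\tau|\le C\Big(M\sum E(q_t-u)^2\Big)^{1/2}.$$

Each block therefore contributes at least a constant to $\Sigma$. The range $(2^{i-1},2^i]$ contains at least $c2^iK_{2^i}^{-2}-1$ disjoint blocks. Since $K_t$ is nondecreasing, summing over $i$ gives

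$$\Sigma\ge c\sum_{t\le T}K_t^{-2}-C(1+\log T).$$

A convex combination with (15) proves the bound on average over $u$ and the path. It then holds for some value of $u$ and some path. ∎

**Corollary 3.** *Assume (2), take $L=1$, and let $K_t\ge8n\Lambda$ be nondecreasing. Among estimators with $-K_t\le N_t-\alpha t\le0$ for all $t$, the minimax expected regret against constants on FIFO paths is*

$$\Theta\Big(\log T+\sum_{t\le T}K_t^{-2}\Big).$$

**Proof.** The lower bound is Theorem 7. For the upper bound use Theorems 4 and 5 with the kernel $k\equiv1$, $\lambda=1$ and $D_j=\min\{K_{(j-1)n+1}/(2n),\,4\Lambda+j\}$. ∎

## 7. Conclusion & Future Work

For bounded FIFO response times, monitored at random moments and with held inputs, adversarial quantile prediction admits regret bounds of the kind known for least squares. A hard violation quota can be kept at the same time. The online offset was introduced in [6] to correct the violation frequency. It turns out to be essential for the loss as well: by Theorem 6, no estimator that freezes its prediction within an epoch can improve on $\sqrt T$.

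The results concern rates. The constants are large and have not been optimized, and we report no experiments. Epoch lengths with $H\le n<H+2$ are covered by neither our upper bounds nor Theorem 6(b)(ii). We obtain (1b) only in expectation, for uniform deadlines and with a polylogarithmic excess. A guarantee for each deadline separately, and fast rates for inputs that vary slowly instead of being held, remain open.

## References

[1] A. N. Angelopoulos, E. J. Candès, R. J. Tibshirani, Conformal PID control for time series prediction, In: NeurIPS, 2023.

[2] D. Calandriello, A. Lazaric, M. Valko, Second-order kernel online convex optimization with adaptive sketching, In: ICML, 2017.

[3] N. Cesa-Bianchi, G. Lugosi, Prediction, Learning, and Games, Cambridge University Press, 2006.

[4] C.-K. Chiang, T. Yang, C.-J. Lee, M. Mahdavi, C.-J. Lu, R. Jin, S. Zhu, Online optimization with gradual variations, In: COLT, 2012.

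[5] P. Gaillard, O. Wintenberger, Sparse accelerated exponential weights, In: AISTATS, 2017.

[6] D. Geebelen, K. Geebelen, E. Truyen, S. Michiels, J. Vandewalle, J. A. K. Suykens, W. Joosen, QoS prediction for web service compositions using kernel-based quantile estimation with online adaptation of the constant offset, Information Sciences 268 (2014).

[7] I. Gibbs, E. J. Candès, Adaptive conformal inference under distribution shift, In: NeurIPS, 2021.

[8] R. D. Gill, B. Y. Levit, Applications of the van Trees inequality: a Bayesian Cramér–Rao bound, Bernoulli 1 (1995) 59–79.

[9] Y. Gui, R. F. Barber, C. Ma, The cost of enforcing long-run coverage: a phase transition in online conformal prediction, arXiv:2611.21542, 2026.

[10] E. Hazan, A. Agarwal, S. Kale, Logarithmic regret algorithms for online convex optimization, Machine Learning 69 (2007) 169–192.

[11] R. Ibrahim, W. Whitt, Real-time delay estimation based on delay history, Manufacturing & Service Operations Management 11 (2009) 397–415.

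[12] J. Kivinen, A. J. Smola, R. C. Williamson, Online learning with kernels, IEEE Trans. on Signal Processing 52 (2004) 2165–2176.

[13] M. Liu, The price of hard coverage constraints in online conformal prediction, arXiv:2611.22646, 2026.

[14] H. Luo, A. Agarwal, N. Cesa-Bianchi, J. Langford, Efficient second order online learning by sketching, In: NIPS, 2016.

[15] A. Rakhlin, K. Sridharan, Online learning with predictable sequences, In: COLT, 2013.

[16] Y. Shen, D. Xia, W.-X. Zhou, Online quantile regression, arXiv:2402.04602, 2024.

[17] N. Srinivas, A. Krause, S. Kakade, M. Seeger, Gaussian process optimization in the bandit setting: no regret and experimental design, In: ICML, 2010.

[18] I. Steinwart, A. Christmann, Estimating conditional quantiles with the help of the pinball loss, Bernoulli 17 (2011) 211–225.

[19] D.-X. Zhou, The covering number in learning theory, J. of Complexity 18 (2002) 739–767.
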